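\documentclass[letterpaper,11pt]{article}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\noindent{\textbf{Proof:}}}{$\blacksquare$\vskip\belowdisplayskip}
\newenvironment{proofof}[1]{\noindent{\textbf{Proof of #1:}}}{$\blacksquare$\vskip\belowdisplayskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Reconstruction on Trees:\\
The Exact Threshold for Weakly Interacting Symmetric Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a sequence of $\ell$ binary spins evolve along the edges of a tree under a
reversible spin-flip dynamics with spectral gap $\gamma$. Assume that the
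dynamics is invariant under the global spin flip, that the sites have comparable
rates, and that the interaction is below a small constant which does not depend on
$\ell$. An example is the heat-bath dynamics of any zero-field Ising model with
$\max_i\sum_j|J_{ij}|$ below an absolute constant. We show that the Kesten-Stigum
bound is exact for these channels. On the $b$-ary tree with edge length $t$, the
root can be reconstructed if and only if $be^{-2\gamma t}>1$. On any locally finite
tree, it can be reconstructed if and only if a linear estimator has bounded variance.
The main step is to prove that, under the same assumptions, the log-Sobolev constant
is exactly $\gamma/2$. As an application we locate the phase transition in the
amount of data needed to infer a balanced evolutionary tree from loci with such
dependent sites.
\end{abstract}

\section{Introduction}

The model and the theorems come first. Earlier work and the phylogenetic
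application follow them.

\paragraph{Basic setup.}
Let $\Omega=\{-1,1\}^\ell$, and write $x^i$ for $x\in\Omega$ with its $i$-th spin
flipped. Consider the continuous-time chain which jumps from $x$ to $x^i$ at rate
$c_i(x)>0$. Its transition matrix at time $t$ is $e^{-tH}$, where
\[
Hf(x)=\sum_{i=1}^\ell c_i(x)\bigl(f(x)-f(x^i)\bigr).
\]
Throughout, the chain is \emph{reversible} with respect to its stationary
distribution $\pi$, and it is \emph{symmetric}: $c_i(-x)=c_i(x)$ for all $i,x$. Let
$\gamma$ be the smallest nonzero eigenvalue of $H$, and let $\nu$ be a corresponding
eigenfunction with $\E_\pi\nu^2=1$.

To measure the interaction, expand the rates in the monomials
$x_S=\prod_{j\in S}x_j$:
\[
2c_i=r_i+e_i,\qquad e_i=\sum_{S\neq\emptyset}\hat e_i(S)\,x_S,\qquad
\Gamma_{ji}=\sum_{S\ni j}2^{|S|}\,|\hat e_i(S)|.
\]
Choose the unit of time so that $\min_ir_i=1$. We call a reversible symmetric
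dynamics \emph{$(K,\eps)$-weak} if $\max_ir_i\le K$ and all row and column sums of
$\Gamma$ are at most $\eps$. This bounds the interaction per site. The total
interaction may be of order $\ell$.

The main example is the Ising model
$\pi(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j)$, where $J$ is symmetric with zero
diagonal and has arbitrary signs, under the heat-bath rates
$2c_i(x)=1-x_i\tanh(\sum_jJ_{ij}x_j)$. Here $r_i=1$. Suppose
$\delta=\max_i\sum_j|J_{ij}|\le1/2$. The norm $\sum_S2^{|S|}|\hat f(S)|$ is
submultiplicative, so the power series of $\tanh$ gives
$\Gamma_{ii}\le2\tan(2\delta)$ and $\Gamma_{ji}\le4|J_{ij}|/\cos^2(2\delta)$ for
$j\ne i$. The dynamics is therefore $(1,O(\delta))$-weak. More generally, if each
rate depends on at most $\Delta$ spins and each spin affects at most $\Delta$ rates,
the condition on $\Gamma$ holds as soon as the oscillations of the rates are small in
terms of $\Delta$ and $\eps$.

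\paragraph{Reconstruction.}
Let $T$ be an infinite, locally finite tree with root $\rho$, positive edge
lengths and path metric $d$. Draw $\xi_\rho$ from $\pi$ and run the dynamics away
from the root, independently on different branches. This assigns a sequence
$\xi_v\in\Omega$ to each vertex. Let $L_n$ be the set of vertices $n$ edges away from
$\rho$, and let
\[
I_n=I(\xi_\rho;\xi_{L_n})
\]
be the mutual information. Reconstruction is \emph{solvable} if $\lim_nI_n>0$.

Following~\cite{EKPS00,MP03}, give the edge from $v$ to its child $v'$ the resistance
$e^{2\gamma d(\rho,v')}-e^{2\gamma d(\rho,v)}$. Let $R_n$ be the effective resistance
between $\rho$ and $L_n$, and let $F$ be the unit current flow. The \emph{linear
estimator}
\begin{equation}\label{eq:S}
S_n=\sum_{v\in L_n}F(v)\,e^{\gamma d(\rho,v)}\,\nu(\xi_v)
\end{equation}
satisfies
\begin{equation}\label{eq:var}
\E[S_n\,|\,\xi_\rho]=\nu(\xi_\rho),\qquad
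\E S_n^2=\sum_{v,v'\in L_n}F(v)F(v')e^{2\gamma d(\rho,v\wedge v')}=1+R_n .
\end{equation}
So reconstruction is solvable when $\sup_nR_n<\infty$. On the $b$-ary tree with edge
length $t$, put $\lambda=e^{-\gamma t}$. Then
\begin{equation}\label{eq:Rb}
R_n=(1-\lambda^2)\sum_{j=1}^n(b\lambda^2)^{-j},
\end{equation}
and the condition is the Kesten-Stigum bound $b\lambda^2>1$~\cite{KS66}. For many
channels, nonlinear estimators succeed beyond this bound. The question is whether they
can do so here by exploiting the dependence between the sites.

\paragraph{Main results.}
For weak symmetric interactions they cannot, on any tree and for any $\ell$.

\begin{theorem}[Exact Threshold]\label{thm:tree}
For each $K\ge1$ there are $\eps=\eps(K)>0$ and $C=C(K)<\infty$ with the following
property. For every $\ell\ge1$, every $(K,\eps)$-weak dynamics, every tree $T$ as
above and every $n\ge0$,
\[
\frac{1}{C\,(1+R_n)}\;\le\;I_n\;\le\;\frac{C\,\ell}{1+R_n}.
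\]
In particular, reconstruction is solvable if and only if $\sup_nR_n<\infty$. On the
$b$-ary tree with equal edge lengths, it is solvable if and only if $b\lambda^2>1$.
\end{theorem}

The critical case is included: if $b\lambda^2=1$, then $I_n$ is of order $1/n$ for
fixed $\ell$. Theorem~\ref{thm:tree} follows from a functional inequality. Write
$\Dir(f,g)=\E_\pi[fHg]$, and $\Ent(h)=\E_\pi[h\ln h]$ for $h\ge0$ with $\E_\pi h=1$.

\begin{theorem}[Sharp Log-Sobolev Inequality]\label{thm:lsi}
For each $K\ge1$ there is $\eps=\eps(K)>0$ such that, for every $\ell\ge1$, every
$(K,\eps)$-weak dynamics and every $f:\Omega\to\real$ with $\E_\pi f^2=1$,
\[
\Dir(f,f)\;\ge\;\frac\gamma2\,\Ent(f^2)+\frac{\eps}{4\ell}\,\Ent(f^2)^2 .
\]
\end{theorem}

Taking $f$ proportional to $1+\delta\nu$ with $\delta\to0$ shows that $\gamma/2$
cannot be increased. Thus the log-Sobolev constant is exactly half the spectral gap,
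although in general there is no formula for either. The symmetry assumption cannot be
removed from Theorem~\ref{thm:lsi}, since this equality already fails for one biased
spin~\cite[Appendix]{DS96}.

Now let $T$ be the complete binary tree with $N=2^n\ge4$ leaves and a known channel
$M=e^{-tH}$ on each edge. We observe $m$ independent copies of $\xi_{L_n}$, called
\emph{loci}. The placement of the leaf labels is unknown, and the task is to recover
the leaf-labelled tree.

\begin{corollary}\label{cor:phylo}
Let the dynamics be $(K,\eps(K))$-weak, and let $R_n$ be given by (\ref{eq:Rb}) with
$b=2$.
\begin{enumerate}
\item The tree can be recovered with probability at least $1-1/N$ if
$m\ge C(\lambda)(1+R_n)^2\ln N$.
\item A method which succeeds with probability at least $2/3$ for every labelling
needs $m\ge(1+R_n)^2/C(M)$. It also needs $m\ell\ge(1+R_n)/C(K,\lambda)$.
\end{enumerate}
For fixed $M$, therefore, $O(\ln N)$ loci suffice if and only if $2\lambda^2>1$. If
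$2\lambda^2<1$, the number of loci required is $N^{-2\log_2(2\lambda^2)+o(1)}$.
\end{corollary}

The constant $\eps(K)$ produced by the proof is small, and we have not computed it.
We do not treat strong interactions, asymmetric rates or larger single-site alphabets.

\paragraph{Related results.}
The Kesten-Stigum bound is known to be exact for few channels. The binary symmetric
channel, which is our case $\ell=1$, was settled on regular trees by Bleher, Ruiz and
Zagrebnov~\cite{BRZ95} and on general trees by Evans et al.~\cite{EKPS00}. For that
channel the resistance criterion of Theorem~\ref{thm:tree} is due to Pemantle and
Peres~\cite{PP10}. The result closest in spirit to ours is that of Borgs et
al.~\cite{BCMR06}, who proved exactness for slightly asymmetric channels on two
states. Exactness was proved for the three- and four-state Potts channels at large
degree in~\cite{Sly11,MSS23}. Recent preprints cover all degrees for three states and
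for four ferromagnetic states~\cite{OAI26a,OAI26b}. The Gaussian channel is treated
in~\cite{MRS13}. On the other hand, the bound can fail to be exact for strongly
asymmetric channels and for Potts channels with five or more
states~\cite{Mos01,Sly11}. Our channels have $2^\ell$ states and no product structure,
and the permitted interaction per site does not shrink as $\ell$ grows.

Entropy contraction was used to prove non-reconstruction by K\"ulske and
Formentin~\cite{KF09}. Gu and Polyanskiy~\cite{GP23} derived such contraction from
nonlinear log-Sobolev inequalities. Our passage from Theorem~\ref{thm:lsi} to
Theorem~\ref{thm:tree} combines their approach with the concave recursions
of~\cite{PP10}. This route reaches the Kesten-Stigum bound only if entropy decays at
exactly the rate $2\gamma$. Losing a factor $1+O(\eps)$ would leave a gap.

For independent symmetric spins, the constant $\gamma/2$ is the classical theorem of
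Bonami and Gross~\cite{Bon70,Gro75}, and a nonlinear improvement was found by
Samorodnitsky~\cite{Sam08}. For interacting spins at high temperature there are many
dimension-free log-Sobolev inequalities, for instance~\cite{SZ92,CMT15,CP21}. To our
knowledge none of them identifies the optimal constant. The study of optimal constants
through extremal functions goes back to Rothaus~\cite{Rot80}; see~\cite{DS96,CS03} for
finite chains. Lemma~\ref{lem:linear} below is a variant of Minlos's construction of
the one-particle subspace of Glauber dynamics~\cite{Min96}.

\paragraph{Motivation.}
Steel~\cite{Ste01} conjectured that the amount of data needed to infer an
evolutionary tree changes from logarithmic to polynomial at the point where ancestral
reconstruction becomes impossible. For independent symmetric binary sites this was
proved in~\cite{Mos04,DMR11}. Peres and Roch~\cite{PR11} bounded the exponential
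moments of the estimator (\ref{eq:S}) on regular trees, and Roch~\cite{Roc11} used such
bounds to obtain the logarithmic half for reversible models with discretized edge
lengths in the Kesten-Stigum phase. Those results do not say where the logarithmic
phase ends, and for some models it extends further~\cite{MRS11}.

Real sites do not evolve independently. Substitution rates depend on neighbouring
letters~\cite{JP00}, and methods of ancestral reconstruction are now being designed to
use coevolution between sites~\cite{ZBR26}. Theorem~\ref{thm:tree} and
Corollary~\ref{cor:phylo} describe the effect of weak symmetric dependence in a
two-letter model. It can move the transition, but only by moving the spectral gap,
and linear estimators still work all the way to the transition.

\paragraph{Organization.}
Section~\ref{sec:proof} proves six lemmas, and then Theorem~\ref{thm:lsi},
Theorem~\ref{thm:tree} and Corollary~\ref{cor:phylo}, in that order.

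\section{Proof}\label{sec:proof}

If Theorem~\ref{thm:lsi} fails, there is a nonconstant extremal function $u$. We show
that its logarithmic gradient $Z$ is uniformly small, and that $Z$ agrees to second
order with the gradient of an odd function $g$ which solves a linear problem. We then
test the Euler-Lagrange equation of $u$ against $g$. The quadratic term is controlled
by $\gamma$ with no loss, the cubic term nearly vanishes by symmetry, and the quartic
term has a sign which gives a contradiction.

Until the proof of Corollary~\ref{cor:phylo}, the letter $C$ and the constants in
$O(\cdot)$ depend only on $K$, and $\eps$ is small in terms of $K$. We write
$|f|_\infty$ for the supremum norm of a function and $|a|_p$ for the $p$-norm of a
vector. The words even and odd refer to the map $x\mapsto-x$. By symmetry, $\pi$ is
even and $H$ preserves parity.

Let $\tau_if(x)=f(x^i)$ and $D_if=x_i(f-\tau_if)/2$. The function $D_if$ does not
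depend on $x_i$, the operators $D_i$ commute, and
\begin{equation}\label{eq:rules}
D_i(fg)=fD_ig+(D_if)\tau_ig,\qquad H=\sum_k2c_kx_kD_k,\qquad
\Dir(f,g)=\sum_k\E_\pi[2c_kD_kf\,D_kg].
\end{equation}
Put $A_{ik}=D_i(2c_kx_k)$. This function is even and does not depend on $x_i$. By
(\ref{eq:rules}),
\begin{equation}\label{eq:comm}
D_iHf=HD_if+A_{ii}D_if+\sum_{k\ne i}A_{ik}\,\tau_iD_kf .
\end{equation}
We have $A_{ii}=c_i+\tau_ic_i$, and $A_{ik}=x_kD_ie_k$ for $k\neq i$. Hence
\begin{equation}\label{eq:A}
|e_i|_\infty\le\sum_S2^{|S|}|\hat e_i(S)|\le\eps,\qquad
|A_{ii}-r_i|_\infty\le\eps,\qquad |A_{ik}|_\infty\le\Gamma_{ik}\quad(k\ne i).
\end{equation}
Testing the spectral gap on $x_i$, for a site with $r_i=1$, gives $\gamma\le1+\eps$.

The following norms keep all estimates free of $\ell$. Let $P=(P_{i_1\ldots i_s})$ be
a family of functions indexed by $s\ge1$ sites. A \emph{marginal} of $P$ is a vector
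obtained by summing $|P_{i_1\ldots i_s}|_\infty$ over all indices but one. Let
$\|P\|_p$ be the largest $p$-norm of a marginal. Let $DP$ be the family
$(D_jP_{i_1\ldots i_s})$, which has one more index, and set
\[
[P]_p=\|P\|_p+\|DP\|_p .
\]
For a single function $f$, put $Df=(D_jf)_j$. Summing a family over one of several
indices does not increase these norms, and neither does placing a one-index family on
the diagonal of a two-index family. Both $|D_je_i|_\infty$ and
$\sum_k|D_kD_je_i|_\infty$ are at most $\Gamma_{ji}$. So the families $x=(x_i)$,
$c=(c_i)$ and $e=(e_i)$ satisfy
\begin{equation}\label{eq:data}
[x]_\infty\le2,\qquad[c]_\infty\le C,\qquad[De]_\infty\le2\eps .
\end{equation}

\begin{lemma}\label{lem:product}
Suppose $P$ and $Q$ have exactly one index in common, and let $PQ$ be the family of
products, with all indices retained. If $1/p=1/p_1+1/p_2\le1$, then
\[
\|PQ\|_p\le\|P\|_{p_1}\|Q\|_{p_2}\qquad\text{and}\qquad[PQ]_p\le[P]_{p_1}[Q]_{p_2}.
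\]
\end{lemma}
\begin{proof}
For the marginal at the common index $j$, use H\"older's inequality. The marginal at
another index $i$ of $P$ is at most $(Wy)_i=\sum_jW_{ij}y_j$. Here $y$ is the
$j$-marginal of $Q$, and $W_{ij}$ is the sum of the supremum norms of $P$ over its
remaining indices. The vectors of row sums and of column sums of $W$ have $p_1$-norm
at most $\|P\|_{p_1}$. This gives $|Wy|_p\le\|P\|_{p_1}|y|_{p_2}$ in the two cases
$p_2=\infty$ and $p=1$, and Riesz-Thorin interpolation gives the cases in between. The
indices of $Q$ are handled in the same way. The second inequality follows from the
first and the product rule in (\ref{eq:rules}).
\end{proof}

We next solve the linear problem. Its solutions have nearly constant gradients.

\begin{lemma}\label{lem:linear}
Let $0<\kappa\le2$ and $a\in\real^\ell$. There are an odd function $g$ and
$\beta\in\real^\ell$ with $(H-\kappa)g=\sum_i\beta_ix_i$ such that $Y=Dg$ satisfies
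\[
\E_\pi[c_iY_i]=a_i\,\E_\pi c_i\ \text{ for all }i,\qquad
[Y]_4\le C|a|_4,\qquad[DY]_4\le C\eps|a|_4 .
\]
\end{lemma}
\begin{proof}
Let $V$ be the space of odd $g$ for which $(H-\kappa)g$ is a linear function. It is cut
out of the odd functions by $2^{\ell-1}-\ell$ linear conditions, so $\dim V\ge\ell$.
For $g\in V$, define $a$ by the first identity in the statement. It suffices to prove
the two estimates, since they show that $g\mapsto a$ is injective, and hence onto.

Let $|S|\ge3$. The coefficient of $x_S$ in $(H-\kappa)g$ vanishes, that is,
\[
\Bigl(\sum_{k\in S}r_k-\kappa\Bigr)\hat g(S)
=-\sum_U\sum_{k\in U}\hat e_k(S\triangle U)\,\hat g(U),
\]
with $\hat e_k(\emptyset)=0$. The factor on the left is at least $|S|-2\ge|S|/3$. Put
\[
y_j=\sum_{S\ni j}|S|\,2^{|S|}|\hat g(S)|,
\]
and let $y'_j$ be the same sum restricted to $|S|\ge3$. Then
\[
y'_j\le3\sum_{U,U'}\mathbf 1\{j\in U\cup U'\}\sum_{k\in U}
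2^{|U'|}|\hat e_k(U')|\,2^{|U|}|\hat g(U)|
\le3\eps y_j+3\sum_k\Gamma_{jk}y_k .
\]
The two terms on the right bound the contributions of $j\in U$ and of $j\in U'$. Hence
$|y'|_4\le6\eps|y|_4$.

Since $g$ is odd, $y_j=2|\hat g(\{j\})|+y_j'$ and
$|Y_j-\hat g(\{j\})|_\infty\le y'_j$. As $a_j$ is an average of $Y_j$, it follows that
$y_j\le2|a_j|+3y'_j$. For small $\eps$ we get $|y|_4\le4|a|_4$ and
$|y'|_4\le24\eps|a|_4$. Finally, $|Y_j|_\infty\le y_j$, and every marginal of the
symmetric families $DDg$ and $DDDg$ is at most $y'$ coordinatewise.
\end{proof}

For $\kappa>0$, call $u$ a \emph{$\kappa$-extremal} if it is nonnegative and
nonconstant, and minimizes $\Dir(f,f)-\frac\kappa2\Ent(f^2)$ subject to
$\E_\pi f^2=1$.

\begin{lemma}\label{lem:extremal}
A $\kappa$-extremal $u$ is strictly positive and has the following properties.
\begin{enumerate}
\item There is $\theta\in\real$ with $Hu=\kappa u\ln u+\theta u$.
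\item Let $\mu=u^2\pi$, and define $H^\mu$ like $H$ but with the rates
$c_i\,\tau_iu/u$. These rates are reversible with respect to $\mu$, and
$\E_\mu[fH^\mu f]\ge\kappa\Var_\mu f$ for all $f$.
\item If $s=\max_{i,x}\ln(u(x^i)/u(x))$, then $\kappa\ge(1-3\eps)(1+s^2/6)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $u$ has a zero, it has a zero $x$ with a neighbour at which $u$ is positive. Raise
$u(x)$ to $\delta$ and renormalize. The Dirichlet form decreases by an amount of order
$\delta$, while the entropy changes by $o(\delta)$. So $u>0$, and part 1 is the
Lagrange condition.

The second derivative of $u^2\ln u^2$ is $4\ln u+6$. The second-order condition for a
constrained minimum therefore reads
\[
\E_\pi[v\,(H-\kappa\ln u-\theta)v]\ge\kappa\,\E_\pi v^2
\qquad\text{whenever }\E_\pi[uv]=0 .
\]
By part 1,
\begin{equation}\label{eq:ground}
(H-\kappa\ln u-\theta)(uf)=H(uf)-fHu=uH^\mu f .
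\end{equation}
Taking $v=u(f-\E_\mu f)$ gives the inequality in part 2. Reversibility holds because
$\pi c_i\,u\,\tau_iu$ is invariant under $\tau_i$.

For part 3, put $Q_k=\tau_ku/u\in[e^{-s},e^s]$ and choose $i,x$ with $Q_i(x)=e^s>1$.
Part 1 says that $\sum_kc_k(1-Q_k)=\kappa\ln u+\theta$. Evaluating at $x^i$ and at $x$
and subtracting,
\[
\kappa s=\sum_k\Bigl(c_k(x^i)\bigl(1-Q_k(x^i)\bigr)-c_k(x)\bigl(1-Q_k(x)\bigr)\Bigr).
\]
The term $k=i$ equals $c_i(x^i)(1-e^{-s})+c_i(x)(e^s-1)$, which is at least
$(1-\eps)\sinh s$. For $k\ne i$, maximality gives
$Q_k(x^i)=Q_k(x)Q_i(x^k)/Q_i(x)\le Q_k(x)$. So the $k$-th term is at least
\[
\bigl(c_k(x^i)-c_k(x)\bigr)\bigl(1-Q_k(x)\bigr)\ge-\Gamma_{ik}(e^s-1)
\ge-2\Gamma_{ik}\sinh s .
\]
Hence $\kappa s\ge(1-3\eps)\sinh s$, and part 3 follows.
\end{proof}

In the next three lemmas, $u$ is a fixed $\kappa$-extremal with $\kappa\le1+2\eps$.
Define
\[
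Z_i=\frac{D_iu}{u},\qquad z_i=(\E_\mu Z_i^4)^{1/4},\qquad q=|z|_4>0 .
\]
Then $\tau_iu/u=1-2x_iZ_i$, and therefore
\begin{equation}\label{eq:Hmu}
H^\mu=H-4\sum_jc_jZ_jD_j .
\end{equation}
Part 3 of Lemma~\ref{lem:extremal} gives
\begin{equation}\label{eq:small}
\kappa\ge1-3\eps,\qquad\max_i|Z_i|_\infty\le C\sqrt\eps .
\end{equation}
Since $\pi(x^i)/\pi(x)=c_i(x)/c_i(x^i)$, the ratios $\mu(x^i)/\mu(x)$ are at most $C$.
So each $\tau_i$ has norm at most $C$ on $L^2(\mu)$ and on $L^4(\mu)$.

Apply $D_i$ to the equation for $u$. Use (\ref{eq:comm}) on the left and the product
rule on the right, and then use (\ref{eq:ground}) with $f=Z_i$. After division by $u$
the result is
\begin{equation}\label{eq:Z}
H^\mu Z_i+A_{ii}Z_i+(1-2x_iZ_i)\sum_{k\ne i}A_{ik}\,\tau_iZ_k=\kappa\psi_i,
\end{equation}
where $\psi_i=(D_i\ln u)\,\tau_iu/u$. Explicitly,
\begin{equation}\label{eq:psi}
\psi_i=-\frac{x_i}2(1-2x_iZ_i)\ln(1-2x_iZ_i)
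=Z_i-x_iZ_i^2-\frac23Z_i^3(1+\eta_i),
\end{equation}
with $|\eta_i|_\infty\le C\sqrt\eps$ by (\ref{eq:small}).

Take $g$, $\beta$ and $Y$ from Lemma~\ref{lem:linear} with
$a_i=\E_\mu[c_iZ_i]/\E_\pi c_i$, and put $\varphi_i=2c_iY_i$. The functions $Y_i$ and
$\varphi_i$ are even. By construction,
\begin{equation}\label{eq:match}
\E_\pi\varphi_i=\E_\mu[2c_iZ_i],
\end{equation}
and (\ref{eq:comm}) gives
\begin{equation}\label{eq:Y}
HY_i+A_{ii}Y_i+\sum_{k\ne i}A_{ik}\,\tau_iY_k=\kappa Y_i+\beta_i .
\end{equation}
We have $|a|_4\le Cq$ and $D_j\varphi_i=2c_iD_jY_i+(D_je_i)\tau_jY_i$. The flip
$\tau_j$ preserves the supremum norms of a function and of its derivatives. So
Lemma~\ref{lem:product}, Lemma~\ref{lem:linear} and (\ref{eq:data}) give
\begin{equation}\label{eq:phi}
[Y]_4+[\varphi]_4\le Cq,\qquad[DY]_4+[D\varphi]_4\le C\eps q .
\end{equation}

The measures $\mu$ and $\pi$ may be almost mutually singular. We can still compare the
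means of functions with small derivatives.

\begin{lemma}\label{lem:compare}
For every function $f$, we have $|\E_\mu f-\E_\pi f|\le Cq\,\|Df\|_{4/3}$.
\end{lemma}
\begin{proof}
Solve $Hv=f-\E_\pi f$. At a point where $|D_iv|$ is largest, $(HD_iv)\,D_iv\ge0$.
Evaluating (\ref{eq:comm}) for $v$ at that point and using (\ref{eq:A}),
\[
(1-\eps)|D_iv|_\infty\le|D_if|_\infty+\sum_k\Gamma_{ik}|D_kv|_\infty .
\]
Thus $\|Dv\|_{4/3}\le2\|Df\|_{4/3}$. Since $\E_\mu H^\mu v=0$, equation (\ref{eq:Hmu})
gives
\[
\E_\mu f-\E_\pi f=4\sum_j\E_\mu[c_jZ_jD_jv].
\]
H\"older's inequality completes the proof.
\end{proof}

We now use the spectral gap of $H^\mu$ to show that $Z$ and $Y$ agree to second order.

\begin{lemma}\label{lem:close}
Let $w_i=Z_i-Y_i$ and $\omega=(\sum_i\E_\mu w_i^2)^{1/2}$. Then $\omega\le Cq^2$.
\end{lemma}
\begin{proof}
Subtracting (\ref{eq:Y}) from (\ref{eq:Z}) and using (\ref{eq:Hmu}), we get
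\begin{equation}\label{eq:w}
H^\mu w_i+(r_i-\kappa)w_i+\beta_i=G_i,
\end{equation}
where
\begin{align*}
G_i={}&-(A_{ii}-r_i)w_i-\sum_{k\ne i}A_{ik}\tau_iw_k
+2x_iZ_i\sum_{k\ne i}A_{ik}\tau_iZ_k\\
&+\kappa(\psi_i-Z_i)+4\sum_jc_jZ_jD_jY_i .
\end{align*}
Write $\omega_i=(\E_\mu w_i^2)^{1/2}$. By (\ref{eq:A}) and (\ref{eq:psi}),
\[
(\E_\mu G_i^2)^{1/2}\le C\Bigl(\eps\omega_i+\sum_k\Gamma_{ik}\omega_k
+z_i\sum_k\Gamma_{ik}z_k+z_i^2+\sum_j|D_jY_i|_\infty z_j\Bigr).
\]
Take the $2$-norm in $i$. By Lemma~\ref{lem:product} and (\ref{eq:phi}), the result is
at most $C\eps\omega+Cq^2$.

Multiply (\ref{eq:w}) by $w_i-\E_\mu w_i$ and integrate against $\mu$. By part 2 of
Lemma~\ref{lem:extremal}, the left side is at least
$r_i\Var_\mu w_i\ge\Var_\mu w_i$. Hence $\Var_\mu w_i\le\E_\mu G_i^2$, and
\[
\Bigl(\sum_i\Var_\mu w_i\Bigr)^{1/2}\le C\eps\omega+Cq^2 .
\]

It remains to bound the means. By (\ref{eq:match}),
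\[
r_i\E_\mu w_i=(\E_\pi\varphi_i-\E_\mu\varphi_i)-\E_\mu[e_iw_i].
\]
If $|\zeta|_2=1$ and $f=\sum_i\zeta_i\varphi_i$, then
$\|Df\|_{4/3}\le\|D\varphi\|_4\le C\eps q$ by Lemma~\ref{lem:product}. So by
Lemma~\ref{lem:compare} the vector $(\E_\pi\varphi_i-\E_\mu\varphi_i)_i$ has $2$-norm
at most $C\eps q^2$, and the vector $(\E_\mu w_i)_i$ has $2$-norm at most
$C\eps q^2+\eps\omega$. Altogether $\omega\le C\eps\omega+Cq^2$, which proves the
lemma.
\end{proof}

The last lemma is where the exact value of $\gamma$ enters.

\begin{lemma}\label{lem:key}
We have $\kappa-\gamma\ge\Dir(u,u)/(C\ell)$.
\end{lemma}
\begin{proof}
We first derive an exact identity, and then estimate its terms.

\smallskip\noindent\emph{The identity.}
If $f$ does not depend on $x_k$, then reversibility gives
\begin{equation}\label{eq:vanish}
\E_\mu[c_kx_kZ_k^2f]=\E_\pi[c_kx_k(D_ku)^2f]=0 .
\end{equation}
Define the even functions
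\[
\Theta'_k=H\varphi_k+\sum_{i\ne k}\varphi_iA_{ik},\qquad
\Theta_k=\Theta_k'+(A_{kk}-\kappa)\varphi_k .
\]
Multiply (\ref{eq:Z}) by $\varphi_i$, integrate against $\mu$ and sum over $i$. In the
first term, move $H^\mu$ onto $\varphi_i$ and use (\ref{eq:Hmu}). In the third term,
$\mu\,\varphi_i(1-2x_iZ_i)A_{ik}$ is invariant under $\tau_i$, so $\tau_iZ_k$ can be
replaced by $Z_k$. On the right, use (\ref{eq:psi}) and (\ref{eq:vanish}). We obtain
\begin{equation}\label{eq:tested}
\sum_k\E_\mu[\Theta_kZ_k]
-\sum_{j,k}\E_\mu\Bigl[\bigl(4c_jD_j\varphi_k
+2\cdot\mathbf 1\{j\ne k\}\,x_j\varphi_jA_{jk}\bigr)Z_jZ_k\Bigr]+\Lambda=0,
\end{equation}
where
\[
\Lambda=\frac{2\kappa}3\sum_k\E_\mu[\varphi_kZ_k^3(1+\eta_k)].
\]

The same manipulations, applied to (\ref{eq:comm}) under $\pi$, show that for every $f$
\[
\sum_k\E_\pi[\Theta_kD_kf]=\sum_i\E_\pi[\varphi_iD_i(H-\kappa)f]
=\Dir(g,(H-\kappa)f).
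\]
Since $H$ is self-adjoint, this equals
$\Dir((H-\kappa)g,f)=\sum_k\beta_k\E_\pi[2c_kD_kf]$. Take $f=u^2/2$, for which
$D_kf=u^2(Z_k-x_kZ_k^2)$. By (\ref{eq:vanish}) and (\ref{eq:match}),
\[
\sum_k\E_\mu[\Theta_kZ_k]-\sum_k\E_\mu[x_k\Theta'_kZ_k^2]
=\sum_k\beta_k\E_\mu[2c_kZ_k]=\sum_k\beta_k\E_\pi\varphi_k=\Dir((H-\kappa)g,g).
\]
Substituting in (\ref{eq:tested}) gives
\begin{equation}\label{eq:identity}
\Dir((H-\kappa)g,g)+\sum_{j,k}\E_\mu[B_{jk}Z_jZ_k]+\Lambda=0,
\end{equation}
where
\[
B_{jk}=\mathbf 1\{j=k\}\,x_k\Theta'_k-4c_jD_j\varphi_k
-2\cdot\mathbf 1\{j\ne k\}\,x_j\varphi_jA_{jk}.
\]

\smallskip\noindent\emph{The cubic term.}
Each $B_{jk}$ is odd. Recall that $H\varphi_k=\sum_j2c_jx_jD_j\varphi_k$ and that
$A_{jk}=x_kD_je_k$ for $j\ne k$. So every term of $B$ contains either a factor
$D\varphi$ or a product of $\varphi$ and $De$, and its other factors are $x$ and $c$.
Lemma~\ref{lem:product}, (\ref{eq:data}) and (\ref{eq:phi}) give
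\[
[B]_4\le C\eps q .
\]
Let $\Psi=\sum_{j,k}B_{jk}Y_jY_k$. This function is odd, so $\E_\pi\Psi=0$. By
Lemma~\ref{lem:product}, $\|D\Psi\|_{4/3}\le[B]_4[Y]_4^2\le C\eps q^3$. By
Lemma~\ref{lem:compare}, $|\E_\mu\Psi|\le C\eps q^4$. Next write
$Z_jZ_k-Y_jY_k=w_jZ_k+Y_jw_k$. Lemmas~\ref{lem:product} and~\ref{lem:close} give
\begin{align*}
\Bigl|\sum_{j,k}\E_\mu[B_{jk}(Z_jZ_k-Y_jY_k)]\Bigr|
&\le\sum_{j,k}|B_{jk}|_\infty\bigl(\omega_jz_k+|Y_j|_\infty\omega_k\bigr)\\
&\le C\|B\|_4\,\omega\,q\;\le\;C\eps q^4 .
\end{align*}
So the middle term of (\ref{eq:identity}) is $O(\eps q^4)$.

\smallskip\noindent\emph{The quartic term.}
Write $\varphi_k=2c_kZ_k-2c_kw_k$. By (\ref{eq:small}) and Lemma~\ref{lem:close},
\[
\sum_k\E_\mu|w_kZ_k^3|\le C\sqrt\eps\,\omega\,q^2\le C\sqrt\eps\,q^4 .
\]
Since $2c_k\ge1-\eps$ and $\kappa\ge1-3\eps$, it follows that
$\Lambda\ge(\frac23-C\sqrt\eps)q^4$.

\smallskip\noindent\emph{The quadratic term.}
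Expanding $g$ in eigenfunctions of $H$ shows that
$\Dir((H-\kappa)g,g)\ge(\gamma-\kappa)\Dir(g,g)$.

\smallskip
For small $\eps$, these three bounds and (\ref{eq:identity}) yield
\[
(\kappa-\gamma)\,\Dir(g,g)\ge q^4/2>0 .
\]
By the Cauchy-Schwarz inequality, both $\Dir(g,g)=\sum_k\E_\pi[2c_kY_k^2]$ and
$\Dir(u,u)=\sum_k\E_\mu[2c_kZ_k^2]$ are at most $C\sqrt\ell\,q^2$. So
$\Dir(g,g)\Dir(u,u)\le C\ell q^4$, and the lemma follows.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:lsi}}
Replacing $f$ by $|f|$ does not increase the Dirichlet form. So the functionals below
attain their minima over the unit sphere of $L^2(\pi)$ at nonnegative functions.

We first record a crude inequality: for all $f$ on the sphere,
\begin{equation}\label{eq:crude}
\Ent(f^2)\le4\,\Dir(f,f).
\end{equation}
Otherwise $\Dir(f,f)-\frac14\Ent(f^2)$ would have a negative minimum. A nonnegative
minimizer would then be a $\frac12$-extremal, contradicting part 3 of
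Lemma~\ref{lem:extremal}.

Let $\Phi(s)=\gamma s/2+\eps s^2/(4\ell)$, and suppose that
$\Dir(f,f)-\Phi(\Ent(f^2))$ has a negative minimum. Let $u\ge0$ be a minimizer. It is
nonconstant, so $s_0=\Ent(u^2)>0$. Since $\Phi$ lies above its tangent at $s_0$, the
function $u$ also minimizes $\Dir(f,f)-\Phi'(s_0)\Ent(f^2)$. Thus $u$ is a
$\kappa$-extremal with
\[
\kappa=\gamma+\eps s_0/\ell .
\]
Under $\pi$, each value of a spin has conditional probability at least
$(1-\eps)/2\ge e^{-1}$ given the other spins. Hence $s_0\le\ln(1/\min\pi)\le\ell$ and
$\kappa\le1+2\eps$. Lemma~\ref{lem:key} and (\ref{eq:crude}) now give
$\eps s_0/\ell\ge s_0/(4C\ell)$. This is impossible for $\eps<1/(4C)$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:tree}}
Fix $\eps=\eps(K)$ as in Theorem~\ref{thm:lsi}. We begin with the upper bound. Let $h$
be a probability density with respect to $\pi$, and put $h_t=e^{-tH}h$ and
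$s(t)=\Ent(h_t)$. The inequality $(y-y')(\ln y-\ln y')\ge4(\sqrt y-\sqrt{y'})^2$ and
Theorem~\ref{thm:lsi} give
\[
s'(t)=-\Dir(h_t,\ln h_t)\le-4\,\Dir(\sqrt{h_t},\sqrt{h_t})
\le-2\gamma s(t)-\frac\eps\ell s(t)^2 .
\]
This is a linear differential inequality for $1/s$. With $L=2\gamma\ell/\eps$, it
integrates to
\begin{equation}\label{eq:decay}
s(t)\le\chi_t(s(0)),\qquad
\chi_t(s)=\frac{s}{e^{2\gamma t}+(e^{2\gamma t}-1)s/L}.
\end{equation}
The function $\chi_t$ is increasing and concave.

Fix $n$, and keep only the vertices of $L_n$ and their ancestors. For such a vertex
$v$, let $X_v$ be the collection of sequences at the vertices of $L_n$ in the subtree
of $v$. Let $R_v$ be the effective resistance from $v$ to these vertices, with the edge
resistances defined as if $v$ were the root. We claim that
\[
I(\xi_v;X_v)\le L/R_v .
\]
For $v\in L_n$ we have $R_v=0$, and there is nothing to prove. Suppose the claim holds
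for a child $v'$ of $v$, at distance $t$. By reversibility, if $h$ is the conditional
density of $\xi_{v'}$ given $X_{v'}$, then $h_t$ is the conditional density of $\xi_v$
given $X_{v'}$. Mutual information is the mean of $\Ent$ of the conditional density. So
(\ref{eq:decay}) and Jensen's inequality give
\[
I(\xi_v;X_{v'})\le\chi_t\bigl(I(\xi_{v'};X_{v'})\bigr)
\le\frac{L}{e^{2\gamma t}-1+e^{2\gamma t}R_{v'}} .
\]
By the series law, the denominator is the resistance of the branch through $v'$. The
variables $X_{v'}$ for the different children are conditionally independent given
$\xi_v$, so $I(\xi_v;X_v)\le\sum_{v'}I(\xi_v;X_{v'})$. The parallel law now proves the
claim at $v$. Therefore $I_n\le\min(L/R_n,\,\ell\ln2)\le C\ell/(1+R_n)$.

For the lower bound we use Gross's theorem, in the form of~\cite[Theorem 3.5]{DS96}.
It states that if a finite reversible chain satisfies $\Dir(f,f)\ge\alpha\Ent(f^2)$ on
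the unit sphere, then $e^{-tH}$ is a contraction from $L^2(\pi)$ to $L^p(\pi)$ for
$2\le p\le1+e^{4\alpha t}$. Applying it to $\nu$ with $\alpha=\gamma/2$ gives
\begin{equation}\label{eq:moments}
(\E_\pi|\nu|^p)^{1/p}\le\sqrt{p-1}\qquad(p\ge2).
\end{equation}
As $\E_\pi\nu=0$, it follows that $\E_\pi e^{\zeta\nu}\le e^{C_0\zeta^2}$ for all
$\zeta\in\real$, with an absolute constant $C_0$. The variational formula for entropy
then gives, for every density $h$,
\[
\Ent(h)\ge\sup_\zeta\bigl(\zeta\,\E_\pi[h\nu]-C_0\zeta^2\bigr)
=\frac{(\E_\pi[h\nu])^2}{4C_0}.
\]
Hence $I_n\ge\E[\bar\nu^2]/(4C_0)$, where $\bar\nu=\E[\nu(\xi_\rho)\,|\,\xi_{L_n}]$. By
(\ref{eq:var}), $\E[\bar\nu S_n]=1$ and $\E S_n^2=1+R_n$. The Cauchy-Schwarz inequality
gives $\E[\bar\nu^2]\ge1/(1+R_n)$, as required. The last assertion of the theorem
follows from (\ref{eq:Rb}).
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:phylo}}
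For part 1 we follow the level-by-level scheme of~\cite{Mos04,PR11}. For a vertex $v$
at height $k$, let $S^v=(2\lambda)^{-k}\sum\nu(\xi_y)$, where the sum is over the leaves
$y$ below $v$. This is $\nu(\xi_v)$ plus a sum of martingale differences, one for each
edge below $v$. An edge from $y$ to $y'$, with $y'$ lying $j$ levels below $v$,
contributes $(2\lambda)^{-j}(\nu(\xi_{y'})-\lambda\nu(\xi_y))$. By the inequalities of
Burkholder and Minkowski and by (\ref{eq:moments}), there is an absolute constant $C_1$
with
\[
(\E|S^v|^4)^{1/2}\le C_1\sum_{j=0}^n(2\lambda^2)^{-j}\le C(\lambda)(1+R_n).
\]
Let $v\ne v'$ be on the same level. The product $S^vS^{v'}$ has variance at most
$C(\lambda)(1+R_n)^2$. Its mean is $\lambda^2$ if $v$ and $v'$ are siblings, and at
most $\lambda^4$ otherwise.

Split the loci into groups, whose number is a large constant times $\ln N$. Estimate
the mean of $S^vS^{v'}$ by the median of the group averages. By the inequalities of
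Chebyshev and Hoeffding, the error exceeds $(\lambda^2-\lambda^4)/3$ with probability
at most $N^{-3}$. There are fewer than $N^2$ pairs, so all the estimates are accurate
with probability at least $1-1/N$. On that event the sibling pairs are identified one
level at a time, starting from the leaves.

For part 2, let $v_1,\ldots,v_4$ be the vertices of $L_2$, and fix the labelled subtrees
below them. Let $P$ and $P'$ be the laws of one locus when they are paired as
$v_1v_2|v_3v_4$ and as $v_1v_3|v_2v_4$. A method with success probability $2/3$ exists
only if $P^{\otimes m}$ and $P'^{\otimes m}$ are at total variation distance at least
$1/3$. Let $Q$ be the product of the laws of the leaf sequences in the four subtrees.
It is the same for both pairings.

The four subtrees are independent given $\xi_{L_2}$. By convexity of relative entropy,
$\KL(P\|Q)$ and $\KL(P'\|Q)$ are at most $4I_{n-2}$. Pinsker's inequality and the
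triangle inequality then give $mI_{n-2}\ge1/72$.

To bound $m$ alone, let $h_j$ be the conditional density of $\xi_{v_j}$ with respect to
$\pi$, given the leaves below $v_j$. Let $\sigma$ and $\sigma'$ be the two laws of
$\xi_{L_2}$. Then
\[
\frac{dP}{dQ}=\sum_{y\in\Omega^4}\sigma(y)\prod_{j=1}^4h_j(y_j),
\]
and likewise for $P'$. All entries of $M$ are positive, so
$\sigma'\ge\pi^{\otimes4}/C(M)$ and $dP'/dQ\ge1/C(M)$. Under $Q$ the $h_j$ are
independent, and Pinsker's inequality gives $\E_Q(h_j(y_j)-1)^2\le C(M)I_{n-2}$. Expand
$dP/dQ-dP'/dQ$ in products of the variables $h_j(y_j)-1$. The terms with fewer than two
factors cancel, because $\sigma$ and $\sigma'$ have the same one-vertex marginals. Hence
\[
\KL(P\|P')\le\E_Q\frac{(dP/dQ-dP'/dQ)^2}{dP'/dQ}\le C(M)\,I_{n-2}^2,
\]
and $mI_{n-2}^2\ge1/C(M)$.

Both bounds in part 2 now follow from Theorem~\ref{thm:tree}, since
$1+R_n\le C(\lambda)(1+R_{n-2})$. The final assertions follow from (\ref{eq:Rb}). In the
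critical case $R_n$ is of order $\ln N$, so at least of order $\ln^2N$ loci are needed.
\end{proofof}

\begin{thebibliography}{BCMR06}

\bibitem[BRZ95]{BRZ95}
P.~M. Bleher, J.~Ruiz, and V.~A. Zagrebnov.
\newblock On the purity of the limiting {G}ibbs state for the {I}sing model on the {B}ethe lattice.
\newblock {\em J. Statist. Phys.}, 79:473--482, 1995.

\bibitem[Bon70]{Bon70}
A.~Bonami.
\newblock \'Etude des coefficients de {F}ourier des fonctions de $L^p(G)$.
\newblock {\em Ann. Inst. Fourier}, 20(2):335--402, 1970.

\bibitem[BCMR06]{BCMR06}
C.~Borgs, J.~Chayes, E.~Mossel, and S.~Roch.
\newblock The {K}esten-{S}tigum reconstruction bound is tight for roughly symmetric binary channels.
\newblock In {\em FOCS}, 2006.

\bibitem[CMT15]{CMT15}
P.~Caputo, G.~Menz, and P.~Tetali.
\newblock Approximate tensorization of entropy at high temperature.
\newblock {\em Ann. Fac. Sci. Toulouse Math.}, 24(4):691--716, 2015.

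\bibitem[CP21]{CP21}
P.~Caputo and D.~Parisi.
\newblock Block factorization of the relative entropy via spatial mixing.
\newblock {\em Comm. Math. Phys.}, 388:793--818, 2021.

\bibitem[CS03]{CS03}
G.-Y. Chen and Y.-C. Sheu.
\newblock On the log-{S}obolev constant for the simple random walk on the $n$-cycle: the even cases.
\newblock {\em J. Funct. Anal.}, 202:473--485, 2003.

\bibitem[DMR11]{DMR11}
C.~Daskalakis, E.~Mossel, and S.~Roch.
\newblock Evolutionary trees and the {I}sing model on the {B}ethe lattice: a proof of {S}teel's conjecture.
\newblock {\em Probab. Theory Related Fields}, 149:149--189, 2011.

\bibitem[DS96]{DS96}
P.~Diaconis and L.~Saloff-Coste.
\newblock Logarithmic {S}obolev inequalities for finite {M}arkov chains.
\newblock {\em Ann. Appl. Probab.}, 6(3):695--750, 1996.

\bibitem[EKPS00]{EKPS00}
W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman.
\newblock Broadcasting on trees and the {I}sing model.
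\newblock {\em Ann. Appl. Probab.}, 10(2):410--433, 2000.

\bibitem[Gro75]{Gro75}
L.~Gross.
\newblock Logarithmic {S}obolev inequalities.
\newblock {\em Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem[GP23]{GP23}
Y.~Gu and Y.~Polyanskiy.
\newblock Non-linear log-{S}obolev inequalities for the {P}otts semigroup and applications to reconstruction problems.
\newblock {\em Comm. Math. Phys.}, 404, 2023.

\bibitem[JP00]{JP00}
J.~L. Jensen and A.-M.~K. Pedersen.
\newblock Probabilistic models of {DNA} sequence evolution with context dependent rates of substitution.
\newblock {\em Adv. in Appl. Probab.}, 32:499--517, 2000.

\bibitem[KS66]{KS66}
H.~Kesten and B.~P. Stigum.
\newblock Additional limit theorems for indecomposable multidimensional {G}alton-{W}atson processes.
\newblock {\em Ann. Math. Statist.}, 37:1463--1481, 1966.

\bibitem[KF09]{KF09}
C.~K\"ulske and M.~Formentin.
\newblock A symmetric entropy bound on the non-reconstruction regime of {M}arkov chains on {G}alton-{W}atson trees.
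\newblock {\em Electron. Commun. Probab.}, 14:587--596, 2009.

\bibitem[Min96]{Min96}
R.~A. Minlos.
\newblock Invariant subspaces of the stochastic {I}sing high temperature dynamics.
\newblock {\em Markov Process. Related Fields}, 2:263--284, 1996.

\bibitem[Mos01]{Mos01}
E.~Mossel.
\newblock Reconstruction on trees: beating the second eigenvalue.
\newblock {\em Ann. Appl. Probab.}, 11(1):285--300, 2001.

\bibitem[Mos04]{Mos04}
E.~Mossel.
\newblock Phase transitions in phylogeny.
\newblock {\em Trans. Amer. Math. Soc.}, 356(6):2379--2404, 2004.

\bibitem[MP03]{MP03}
E.~Mossel and Y.~Peres.
\newblock Information flow on trees.
\newblock {\em Ann. Appl. Probab.}, 13(3):817--844, 2003.

\bibitem[MRS11]{MRS11}
E.~Mossel, S.~Roch, and A.~Sly.
\newblock On the inference of large phylogenies with long branches: How long is too long?
\newblock {\em Bull. Math. Biol.}, 73, 2011. arXiv:1001.3480.

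\bibitem[MRS13]{MRS13}
E.~Mossel, S.~Roch, and A.~Sly.
\newblock Robust estimation of latent tree graphical models: Inferring hidden states with inexact parameters.
\newblock {\em IEEE Trans. Inform. Theory}, 59, 2013. arXiv:1109.4668.

\bibitem[MSS23]{MSS23}
E.~Mossel, A.~Sly, and Y.~Sohn.
\newblock Exact phase transitions for stochastic block models and reconstruction on trees.
\newblock In {\em STOC}, 2023.

\bibitem[Ope26a]{OAI26a}
OpenAI.
\newblock The exact reconstruction threshold for the three-state symmetric channel.
\newblock Preprint, github.com/openai/math, 2026.

\bibitem[Ope26b]{OAI26b}
OpenAI.
\newblock The reconstruction threshold for the ferromagnetic four-state {P}otts model.
\newblock Preprint, github.com/openai/math, 2026.

\bibitem[PP10]{PP10}
R.~Pemantle and Y.~Peres.
\newblock The critical {I}sing model on trees, concave recursions and nonlinear capacity.
\newblock {\em Ann. Probab.}, 38(1):184--206, 2010.

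\bibitem[PR11]{PR11}
Y.~Peres and S.~Roch.
\newblock Reconstruction on trees: Exponential moment bounds for linear estimators.
\newblock {\em Electron. Commun. Probab.}, 16:251--261, 2011.

\bibitem[Roc11]{Roc11}
S.~Roch.
\newblock Phase transition in distance-based phylogeny reconstruction.
\newblock arXiv:1108.5781, 2011.

\bibitem[Rot80]{Rot80}
O.~S. Rothaus.
\newblock Logarithmic {S}obolev inequalities and the spectrum of {S}turm-{L}iouville operators.
\newblock {\em J. Funct. Anal.}, 39:42--56, 1980.

\bibitem[Sam08]{Sam08}
A.~Samorodnitsky.
\newblock A modified logarithmic {S}obolev inequality for the {H}amming cube and some applications.
\newblock Preprint, 2008.

\bibitem[Sly11]{Sly11}
A.~Sly.
\newblock Reconstruction for the {P}otts model.
\newblock {\em Ann. Probab.}, 39(4):1365--1406, 2011.

\bibitem[Ste01]{Ste01}
M.~Steel.
\newblock My favourite conjecture.
\newblock Preprint, 2001.

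\bibitem[SZ92]{SZ92}
D.~W. Stroock and B.~Zegarli\'nski.
\newblock The logarithmic {S}obolev inequality for discrete spin systems on a lattice.
\newblock {\em Comm. Math. Phys.}, 149:175--193, 1992.

\bibitem[Z$^+$26]{ZBR26}
A.~Zeinaty, L.~di~Bari, S.~Rossi, P.~Barrat-Charlaix, F.~Zamponi, and M.~Weigt.
\newblock Towards coevolution-aware ancestral sequence reconstruction.
\newblock arXiv:2606.27942, 2026.

\end{thebibliography}

\end{document}
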